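# Generalization of Private Algorithms and of Catoni's Posterior from One Quadratic Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the binomial-tail generalization bound of Oneto, Ridella and Anguita (2017) for a classifier drawn from Catoni's posterior. It also proves their bound for an arbitrary Differentially Private (DP) algorithm. An elementary second-moment estimate, used twice, replaces McDiarmid's inequality and the dyadic decomposition behind the original result. Under the same hypotheses, the failure probability drops from $3\sqrt{\delta}$ to $\delta^{9/16}$.

## 1 Introduction

Differential Privacy (DP) limits how much one observation can change the output distribution of a randomized algorithm [1]. Dwork et al. [2] showed that it also limits overfitting: an event that is rare for each fixed model stays rare for a privately selected one. Oneto, Ridella and Anguita [3] combined this transfer theorem with the exact binomial confidence limit [4]. They applied the result to the algorithm, called CDP, that draws one classifier from Catoni's posterior [5]. The resulting bound [3, Theorem 6] is their main theorem.

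The difficulty lies in the transfer theorem, which [3] quotes. Its proof in [2] applies McDiarmid's inequality to the logarithm of the output probability, splits the datasets into infinitely many layers, and sums a bound over the layers. The shortest alternative known to us is to use the method of Maurer [6]. This avoids the layers, but still needs the exponential moment bound behind McDiarmid's inequality, and hence Hoeffding's lemma.

In this paper we work with the output probability itself and never take its logarithm. A quadratic inequality compares its second moment with its mean. The same comparison, applied to its square, controls the fourth moment, and Hölder's inequality finishes the proof. No concentration theorem and no result of [2, 3] is assumed.

The individual tools are known. The one-variable estimate is a form of Kantorovich's inequality [7], and a two-function version is used for inferential privacy in [8, Lemma B.1]. Transferring rare events by Hölder's inequality is standard [6, 9, 10], as is controlling likelihood-ratio moments one step at a time [9, 11, 12]. Our contribution is the observation that two applications of the quadratic estimate give the whole theorem.

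## 2 Differential Privacy, Moments and Generalization

Let $\boldsymbol S=(\boldsymbol Z_1,\dots,\boldsymbol Z_n)$ consist of i.i.d. labelled examples from a space $\mathcal Z$. Two datasets $s,\dot s\in\mathcal Z^n$ are neighbors if they differ in at most one entry. Let $\mathcal F$ be a set of classifiers and $\ell:\mathcal F\times\mathcal Z\to\{0,1\}$ the misclassification loss. The true and empirical errors are
$$L(f)=\mathbb E\,\ell(f,\boldsymbol Z_1),\qquad \widehat L_n^s(f)=\frac1n\sum_{i=1}^n\ell(f,z_i).$$

On input $s$, a randomized algorithm $\mathscr A$ draws a classifier from a density $q_s(f)$ with respect to a fixed $\sigma$-finite measure $df$, which is the counting measure in the discrete case. We write $\boldsymbol F=\mathscr A(\boldsymbol S)$ and abbreviate $\mathbb E\,h(\boldsymbol S)$ to $\mathbb Eh$. All sets and functions are assumed jointly measurable, and $\beta,\delta\in(0,1)$.

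**Definition 1.** *A function $h:\mathcal Z^n\to[0,\infty)$ is $\epsilon$-stable if $h(s)\le e^\epsilon h(\dot s)$ for all neighbors $s,\dot s$. The algorithm $\mathscr A$ is $\epsilon$-DP if $s\mapsto q_s(f)$ is $\epsilon$-stable for every $f$.*

This is the definition of DP used in [3]. Any two datasets are linked by $n$ replacements, so a stable function is bounded, and it is either identically zero or bounded away from zero.

**Lemma 1.** *If $h$ is $\epsilon$-stable, then $\mathbb Eh^2\le e^{n\epsilon^2/4}(\mathbb Eh)^2$.*

*Proof.* Let $n=1$ and $h\not\equiv0$. Rescale $h$ so that $e^{-\epsilon/2}\le h\le e^{\epsilon/2}$, and put $c=\cosh(\epsilon/2)\le e^{\epsilon^2/8}$. Expanding $(h-e^{-\epsilon/2})(h-e^{\epsilon/2})\le0$ gives $h^2\le 2ch-1$. Hence
$$\mathbb Eh^2\le 2c\,\mathbb Eh-1\le(c\,\mathbb Eh)^2\le e^{\epsilon^2/4}(\mathbb Eh)^2 .$$
For $n>1$, let $g$ be the average of $h$ over its last argument. The case $n=1$, with the other arguments fixed, gives $\mathbb Eh^2\le e^{\epsilon^2/4}\,\mathbb Eg^2$. Since $g$ is $\epsilon$-stable in $n-1$ arguments and $\mathbb Eg=\mathbb Eh$, induction completes the proof. ∎

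The transfer theorem now follows. In [2] it has the conclusion $3\sqrt\beta$, under the same condition on $\epsilon$.

**Theorem 1.** *Let $\mathscr A$ be $\epsilon$-DP with $\epsilon\le\sqrt{\ln(1/\beta)/(2n)}$. Suppose the sets $D(f)\subseteq\mathcal Z^n$ satisfy $\mathbb P\{\boldsymbol S\in D(f)\}\le\beta$ for every $f$. Then $\mathbb P\{\boldsymbol S\in D(\boldsymbol F)\}\le\beta^{9/16}$.*

*Proof.* Fix $f$ and let $h(s)=q_s(f)$. Since $h$ is $\epsilon$-stable, $h^2$ is $2\epsilon$-stable. Applying Lemma 1 to $h^2$ and then to $h$ gives
$$\mathbb Eh^4\le e^{n\epsilon^2}(\mathbb Eh^2)^2\le e^{3n\epsilon^2/2}(\mathbb Eh)^4\le\beta^{-3/4}(\mathbb Eh)^4 .$$
By Hölder's inequality,
$$\mathbb E\big[h\,\mathbf 1_{D(f)}\big]\le\beta^{3/4}(\mathbb Eh^4)^{1/4}\le\beta^{9/16}\,\mathbb Eh .$$
Integrate over $f$. The left side becomes $\mathbb P\{\boldsymbol S\in D(\boldsymbol F)\}$, and $\int\mathbb E\,q_{\boldsymbol S}(f)\,df=1$. ∎

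We next recall the confidence limit for a fixed classifier, with its usual proof. Let $\mathtt Q[p;v,w]$ be the $p$-quantile of the Beta$(v,w)$ distribution, and set
$$U_\delta(k)=\mathtt Q[1-\delta;\,k+1,\,n-k],\qquad 0\le k<n .$$
For $k=n$ this Beta distribution is undefined and the bound is vacuous, so we set $U_\delta(n)=+\infty$. One may instead take $U_\delta(n)=1$ and count only $L>U_\delta$ as a failure.

**Theorem 2** ([4])**.** *For every fixed $f$, $\ \mathbb P\{L(f)\ge U_\delta(n\widehat L_n^{\boldsymbol S}(f))\}\le\delta$.*

*Proof.* The count $K=n\widehat L_n^{\boldsymbol S}(f)$ is Binomial$(n,L(f))$. Let $B(k)=\mathbb P\{K\le k\}$. For $k<n$, Beta$(k+1,n-k)$ is the law of the $(k+1)$-th smallest of $n$ independent uniform points in $[0,1]$, so its distribution function at $L(f)$ equals $1-B(k)$. Thus $L(f)\ge U_\delta(K)$ implies $B(K)\le\delta$. The latter event is either empty or of the form $\{K\le k^*\}$ with $B(k^*)\le\delta$. ∎

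Together, the two theorems give the general DP bound [3, Corollary 3] with a smaller failure probability.

**Corollary 1.** *If $\mathscr A$ is $\epsilon$-DP with $\epsilon\le\sqrt{\ln(1/\delta)/(2n)}$, then $\mathbb P\{L(\boldsymbol F)\ge U_\delta(n\widehat L_n^{\boldsymbol S}(\boldsymbol F))\}\le\delta^{9/16}$.*

*Proof.* By Theorem 2, the sets $D(f)=\{s:L(f)\ge U_\delta(n\widehat L_n^s(f))\}$ satisfy the hypothesis of Theorem 1 with $\beta=\delta$. ∎

## 3 The Algorithm Based on Catoni's Posterior

For $\gamma\ge0$, CDP draws a single classifier from the density
$$q_s(f)=\frac{e^{-\gamma\widehat L_n^s(f)}}{\int_{\mathcal F}e^{-\gamma\widehat L_n^s(g)}\,dg}.\tag{1}$$
This is well defined exactly when $0<\int_{\mathcal F}df<\infty$, which we assume. Its privacy follows from the usual argument for the exponential mechanism.

**Theorem 3** ([3, 13])**.** *CDP is $(2\gamma/n)$-DP.*

*Proof.* Replacing one example moves every empirical error by at most $1/n$. So the numerator and the denominator of (1) each change by a factor of at most $e^{\gamma/n}$. ∎

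We can now state the main theorem, which contains [3, Theorem 6].

**Theorem 4.** *For CDP with $\gamma\le\frac n2\sqrt{\ln(1/\delta)/(2n)}$,*
$$\mathbb P\Big\{L(\boldsymbol F)\ge\mathtt Q\big[1-\delta;\ n\widehat L_n^{\boldsymbol S}(\boldsymbol F)+1,\ n-n\widehat L_n^{\boldsymbol S}(\boldsymbol F)\big]\Big\}\le\delta^{9/16}\le3\sqrt\delta .$$

*Proof.* By Theorem 3, Corollary 1 applies with $\epsilon=2\gamma/n$. ∎

Replacing $\delta$ by $\delta^2/9$ gives the fixed-confidence form [3, Corollary 4], on which the comparison with the Gibbs classifier in [3] rests.

**Corollary 2.** *For CDP with $\gamma=\frac12\sqrt{n\ln(3/\delta)}$,*
$$\mathbb P\{L(\boldsymbol F)\ge U_{\delta^2/9}(n\widehat L_n^{\boldsymbol S}(\boldsymbol F))\}\le(\delta/3)^{9/8}\le\delta .$$

The proof is now complete, and nothing below is needed for it.

## 4 Discussion

**What has been removed.** The arguments of [2, 6] concentrate $\ln h$ around its mean, so they compare the output probability $h$ with its geometric mean. This takes Hoeffding's lemma, a martingale argument, and Jensen's inequality to return to $\mathbb Eh$. The proof in [2] needs the sum over layers as well. But the quantity that integrates to one over $\mathcal F$ is $\mathbb Eh$, and starting from it we need only two doublings of the exponent, $1\to2\to4$. An induction over the coordinates remains, and its step is the sign of a quadratic between its roots. Other short proofs that privacy implies generalization, such as [14], bound the additive error of queries rather than the binomial quantile considered here.

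**The exponent is optimal.** A simple example, randomized response, shows that $9/16$ cannot be improved in Theorem 1. Let $t=\sqrt{2\ln(1/\beta)}$ and let $\epsilon=t/(2\sqrt n)$, the largest value allowed. Take $\boldsymbol S$ uniform on $\{\pm1\}^n$, and obtain $\boldsymbol F\in\{\pm1\}^n$ by flipping each entry independently with probability $1/(1+e^\epsilon)$. This algorithm is $\epsilon$-DP.

By Hoeffding's inequality [15], each set $D(f)=\{s:\sum_if_iz_i\ge t\sqrt n\}$ has probability at most $e^{-t^2/2}=\beta$. The products $\boldsymbol F_i\boldsymbol Z_i$ are i.i.d. signs with mean $\tanh(\epsilon/2)\sim t/(4\sqrt n)$. The central limit theorem for triangular arrays therefore gives
$$\lim_{n\to\infty}\mathbb P\{\boldsymbol S\in D(\boldsymbol F)\}=\mathbb P\{N(0,1)\ge3t/4\}=\beta^{9/16+o(1)}\qquad(\beta\to0).$$
So no bound $C\beta^a$ with $a>9/16$ holds in general. We do not claim that the exponent is optimal for CDP itself.

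**A shortcut for CDP alone.** Hoeffding's lemma [15] states that $\mathbb Ee^X\le e^{w^2/8}$ for a centered variable $X$ confined to an interval of length $w$. If this is granted, the original bound for CDP needs neither privacy nor Lemma 1. As in [5, 16], we compare the posterior with Catoni's prior $p(f)\propto e^{-\gamma L(f)}$ by Jensen's inequality. With $\Delta=L-\widehat L_n^{\boldsymbol S}$,
$$q_{\boldsymbol S}(f)=\frac{p(f)\,e^{\gamma\Delta(f)}}{\mathbb E_{g\sim p}\,e^{\gamma\Delta(g)}}\le p(f)\,e^{W_f},\qquad W_f=\gamma\big(\Delta(f)-\mathbb E_{g\sim p}\Delta(g)\big).$$
For fixed $f$, $W_f$ is a sum of $n$ independent centered terms, each confined to an interval of length $2\gamma/n$. Under the hypothesis of Theorem 4, this gives $\mathbb Ee^{4W_f}\le e^{8\gamma^2/n}\le1/\delta$. For the sets $D(f)$ in the proof of Corollary 1, Hölder's inequality yields
$$\mathbb E\big[q_{\boldsymbol S}(f)\,\mathbf 1_{D(f)}\big]\le p(f)\,\delta^{3/4}\,\delta^{-1/4}.$$
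Integrating over $f$ bounds the failure probability by $\sqrt\delta$. This is weaker than Theorem 4, but it still implies [3, Theorem 6].
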